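\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\oi}{\overline{i}}
\newcommand{\SV}{\mathrm{SV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\pf}[1]{\noindent\textit{Proof}: Given in part SA-#1 of the appendix.\par}
\newcommand{\rf}{\par\noindent\hangindent=1em\hangafter=1 }
\parskip=\medskipamount

\begin{document}

\begin{center}
{\large\textbf{A Threshold-Game Proof of the Dichotomous\\ Characterization of the Shapley Value}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}

\noindent The dichotomous value of a variable is its expected marginal gain plus its expected marginal loss in a random model. Hu (2020) showed that if the prior treats all variables alike and the values always add up to the total performance, then this value is the Shapley value and the prior belongs to an explicit one-parameter family. We prove the whole theorem in two short paragraphs, starting from the definitions. Each Shapley weight is read off from one threshold game, so there is no linear system to solve and no appeal to an axiomatization. The same games also shorten the proofs of Hu's companion characterizations.

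\noindent\texttt{Keywords}: Shapley value; dichotomous valuation; threshold game; exchangeable prior; endowment bias

\noindent\texttt{JEL Codes}: C11, C71, D81

\section{Introduction}

\noindent Suppose that a modeler is unsure which of $n$ candidate variables belong in a model, and scores each variable by the expected difference between having it and lacking it. She gives equal probability to models of equal size. She also wants the scores to add up to the joint contribution of all candidates, however performance is measured. Theorem 1 of Hu (2020), the main characterization in that paper, says that her scores must be the Shapley value, and it lists the priors she may hold. This paper gives a simpler proof of both conclusions.

A committee of three shows the idea. Let a motion need one, two, or three votes. Under these rules, a member is decisive when exactly zero, one, or two of her colleagues vote in favor, respectively. If the three members' chances of being decisive are equal and add up to one under each rule, then each of these events has probability $\frac13$. The four voting patterns of her colleagues therefore have probabilities $\frac13,\frac16,\frac16,\frac13$. These are the Shapley weights, and the argument for $n$ members is the same.

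We gain simplicity in three places. First, the weights are found one at a time, each without reference to the others. Next, we find the value before the prior, and the prior then follows by a subtraction. Lastly, we need no property of the Shapley value beyond its formula, not even its efficiency.

Several ingredients have a history. Hu (2020) attributes the first proof of the theorem to Hu (2002), and a version for voting games to Hu (2006). Combining symmetry and efficiency on a test game is an idea of Shapley (1953), who used unanimity games. It is classical that the Shapley value is the only efficient semivalue (see Dubey et al., 1981; Weber, 1988), and the first conclusion of the theorem is an instance of this fact. That a prior with uniformly distributed size produces the Shapley value goes back to Owen (1972) and Straffin (1977). Our test games are the familiar symmetric voting rules (e.g., Bott, 1953). The sign alternation that ends our proof is the one Hu (2020, SA-3) uses for the Banzhaf value. Our contribution is the direct passage from threshold games to the weights, which replaces the main computation of the earlier proofs. We know of no earlier proof of Hu's theorem along these lines, although so short an observation may be folklore for semivalues.

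Section 2 states the theorem, its converse, and the related division results. Section 3 turns to the endowment bias and to beta-binomial priors. Section 4 compares our proof with the other routes, and Section 5 concludes. All proofs appear in the appendix. The proof of the main theorem is SA-1, and it uses no other result.

\section{Valuation of Candidate Variables}

\noindent We keep the notation of Hu (2020). The variables form the set $\N=\{1,\dots,n\}$, with $n\ge1$, and $\oi$ stands for $\{i\}$. A \textit{game} is any real function $v$ on the subsets of $\N$; in particular, $v(\emptyset)$ need not vanish. The sign ``$\equiv$'' means equality for every game. In formulas involving a set $T$, we write $t=|T|$ unless $t$ has been fixed otherwise.

\subsection{\textit{Priors on Models}}

\noindent A prior $\mu$ is the law of a random set $\bS\subseteq\N$. Put $P_T=\Pr(\bS=T)$ and $\delta_t=\Pr(|\bS|=t)$. The class $\F$ consists of the priors under which sets of equal size are equally likely. With
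$$
Q_T=\frac{t!\,(n-t)!}{(n+1)!},
$$
two families in $\F$ are
$$
\mu[\eta;\SV]:\ P_T=Q_T+(-1)^t\eta,
\qquad
\mu[\eta;\BV]:\ P_T=2^{-n}+(-1)^t\eta,
$$
where $\eta$ ranges over the numbers that leave every $P_T$ non-negative. The prior $\mu[0;\SV]$ is the member of $\F$ with $\delta_0=\dots=\delta_n$.

\subsection{\textit{The Dichotomous Value}}

\noindent The expected marginal gain and loss of variable $i$ are
$$
\gamma_i[v;\mu]=\E\,[v(\bS)-v(\bS\setminus\oi)],
\qquad
\lambda_i[v;\mu]=\E\,[v(\bS\cup\oi)-v(\bS)].
$$
Their sum is the \textit{D-value} $\psi_i[v;\mu]=\E\,[v(\bS\cup\oi)-v(\bS\setminus\oi)]$. For $T\subseteq\N\setminus\oi$, the event $\bS\setminus\oi=T$ has probability $P_T+P_{T\cup\oi}$. Thus
\begin{equation}\label{eq:D}
\psi_i[v;\mu]=\sum_{T\subseteq\N\setminus\oi}\big(P_T+P_{T\cup\oi}\big)\,[v(T\cup\oi)-v(T)].
\end{equation}
The Shapley value is defined by
\begin{equation}\label{eq:Sh}
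\Psi_i[v]=\sum_{T\subseteq\N\setminus\oi}\frac{t!\,(n-1-t)!}{n!}\,[v(T\cup\oi)-v(T)],
\end{equation}
and the Banzhaf (1965) value $b_i[v]$ is the same sum with all weights equal to $2^{1-n}$.

\subsection{\textit{Recovering the Shapley and Banzhaf Values}}

\noindent The D-value is \textit{efficient} when
\begin{equation}\label{eq:eff}
\sum_{i\in\N}\psi_i[v;\mu]\equiv v(\N)-v(\emptyset).
\end{equation}
We test this requirement on the \textit{threshold games} $u_0,\dots,u_{n-1}$, where $u_t(Z)=1$ if $|Z|>t$ and $u_t(Z)=0$ otherwise.

\begin{theorem}[Hu, 2020, Theorem 1]\label{thm:main}
Let $\mu\in\F$ satisfy (\ref{eq:eff}). Then $\psi[v;\mu]\equiv\Psi[v]$, and there is an $\eta$ with $\mu=\mu[\eta;\SV]$.
\end{theorem}

\pf{1}

The proof matches the weights in (\ref{eq:D}) and (\ref{eq:Sh}), so the conclusion covers vector-valued $v$ as well. Its second paragraph also yields the converse and the Banzhaf analogue.

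\begin{corollary}[cf.\ Hu, 2020, Corollary 1 and Theorem 2]\label{cor:conv}
Let $\mu$ be any prior. Then $\psi[v;\mu]\equiv\Psi[v]$ exactly when $\mu$ is some $\mu[\eta;\SV]$. Likewise, $\psi[v;\mu]\equiv b[v]$ exactly when $\mu$ is some $\mu[\eta;\BV]$ with $|\eta|\le2^{-n}$.
\end{corollary}

\pf{2}

\subsection{\textit{Dividing the Expected Performance}}

\noindent Threshold games also settle Hu's other division problems. Let $a_t$ be the average of $v$ over the sets of size $t$, and put $d_t=a_{t+1}-a_t$.

\begin{lemma}\label{lem:agg}
For $\mu\in\F$, with $t$ running from $0$ to $n-1$,
\begin{align*}
\sum_i\gamma_i[v;\mu]&=\sum_t(t+1)\delta_{t+1}d_t, &
v(\N)-\E v(\bS)&=\sum_t(\delta_0+\dots+\delta_t)d_t,\\
\sum_i\lambda_i[v;\mu]&=\sum_t(n-t)\delta_t d_t, &
\E v(\bS)-v(\emptyset)&=\sum_t(\delta_{t+1}+\dots+\delta_n)d_t.
\end{align*}
Two linear combinations of these quantities agree for all $v$ exactly when their coefficients of each $d_t$ agree.
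\end{lemma}

\pf{3}

\begin{theorem}[cf.\ Hu, 2020, Theorem 4]\label{thm:div}
Let $\mu\in\F$.
\begin{itemize}
\item[(i)] $\sum_i\lambda_i[v;\mu]\equiv\E v(\bS)-v(\emptyset)$ exactly when $\mu=\mu[0;\SV]$.
\item[(ii)] $\sum_i\gamma_i[v;\mu]\equiv v(\N)-\E v(\bS)$ exactly when $\mu=\mu[0;\SV]$.
\item[(iii)] $\sum_i\gamma_i[v;\mu]\equiv\E v(\bS)-v(\emptyset)$ exactly when $\delta_0+\delta_1=1$.
\item[(iv)] If $n\ge2$, then $\sum_i\psi_i[v;\mu]\equiv\E v(\bS)-v(\emptyset)$ is impossible.
\end{itemize}
\end{theorem}

\pf{4}

The condition $n\ge2$ is absent from Hu's statement but is needed. For $n=1$, the prior with $\delta_1=1$ solves the equation in (iv).

\section{Endowment Bias and Mixed Priors}

\subsection{\textit{Zero Bias and the Sign of the Bias}}

\noindent Hu calls $\kappa_i[v;\mu]=\gamma_i[v;\mu]-\lambda_i[v;\mu]$ the \textit{endowment bias} of variable $i$.

\begin{theorem}[Hu, 2020, Theorem 6]\label{thm:zero}
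The only prior with $\kappa_i[v;\mu]\equiv0$ for all $i$ is $\mu[0;\BV]$. It is also the only prior in $\F$ with $\sum_i\kappa_i[v;\mu]\equiv0$.
\end{theorem}

\pf{5}

Over the sets of size $t$, a member's average marginal gain is $d_{t-1}$ and an outsider's average marginal loss is $d_t$. Hu's condition of a \textit{diminishing marginal effect} therefore reads $d_0\ge d_1\ge\dots\ge d_{n-1}$. A game is \textit{super-additive} if $v(T\cup Z)\ge v(T)+v(Z)$ for disjoint $T$ and $Z$. As in Hu's proof, such a game is taken to have $v(\emptyset)=0$.

\begin{theorem}[Hu, 2020, Theorem 8]\label{thm:sign}
Under $\mu=\mu[0;\SV]$, the sum $\sum_i\kappa_i[v;\mu]$ is non-positive for games with a diminishing marginal effect and non-negative for super-additive games.
\end{theorem}

\pf{6}

\subsection{\textit{Beta-Binomial Priors}}

\noindent Draw $X$ from a Beta distribution with parameters $\theta,\rho>0$. Given $X$, put each variable in $\bS$ independently with probability $X$. The resulting prior $\mu$ lies in $\F$.

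\begin{theorem}[cf.\ Hu, 2020, Theorem 11]\label{thm:beta}
For this prior and $n\ge3$, these five conditions are equivalent:
(i) $\psi[v;\mu]\equiv\Psi[v]$;
(ii) equation (\ref{eq:eff});
(iii) $\sum_i\lambda_i[v;\mu]\equiv\E v(\bS)-v(\emptyset)$;
(iv) $\sum_i\gamma_i[v;\mu]\equiv v(\N)-\E v(\bS)$;
(v) $\theta=\rho=1$.
\end{theorem}

\pf{7}

Here too the restriction on $n$ corrects the original statement. For $n\le2$, every choice with $\theta=\rho$ makes the weights in (\ref{eq:D}) and (\ref{eq:Sh}) agree, so (i) does not imply (v).

\section{Comparison with Other Proofs}

\noindent We know three other routes to Theorem \ref{thm:main}.

The proof printed in Hu (2020, SA-1) expands (\ref{eq:eff}) in the $2^n$ numbers $v(T)$ and compares coefficients. This produces a three-term recurrence and a system of $n+2$ equations in $\delta_0,\dots,\delta_n$. The system is row-reduced and solved by induction, and the solution is substituted back into the D-value. The reduced rows are $(n-t)\delta_t+(t+1)\delta_{t+1}=1$. By Lemma \ref{lem:agg}, they express efficiency on the games $u_t$. Our proof thus begins where that elimination ends. Since it reads each equation as a probability, it needs no back-substitution either.

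A second route follows Weber (1988). Collecting the coefficient of each $v(T)$ turns efficiency into a balance condition at every coalition. For weights $w_t$ that depend only on size, the conditions are $nw_{n-1}=1$ and $tw_{t-1}=(n-t)w_t$ for $1\le t\le n-1$, and one then solves this recurrence. A threshold game gives $n\binom{n-1}{t}w_t=1$ at once, which removes both steps.

A third route checks that the D-value is linear, symmetric, and zero on null players, and then invokes the uniqueness theorem of Shapley (1953). Kurz and Napel (2018) shorten a different result of Hu (2006) in this way. Here the citation carries the work. Written out, the route must show that the unanimity games and the constants span all games, and that (\ref{eq:Sh}) takes the required values on them. It must then recover the weights from the value before it can identify the prior. Our proof needs no spanning argument, because it obtains the weights themselves.

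It also uses very little of the hypothesis.

\begin{corollary}\label{cor:few}
Let $n\ge2$. Theorem \ref{thm:main} remains true if the equality in (\ref{eq:eff}) is assumed only for $n-1$ of the threshold games, chosen arbitrarily. No family of fewer than $n-1$ games suffices.
\end{corollary}

\pf{8}

\section{Conclusions}

\noindent Hu's characterization rests on two facts. Efficiency on threshold games makes the size of $\bS\setminus\oi$ uniform, which under equal opportunity is the Shapley weighting. The laws of the sets $\bS\setminus\oi$ in turn determine the law of $\bS$ up to an alternating term, which is the parameter $\eta$. Our results concern only these theoretical foundations; we have not examined the selection algorithms or simulations of Hu (2020).

\bigskip
\noindent\textbf{References}

\rf Banzhaf, J.F. (1965). Weighted voting doesn't work: a mathematical analysis. \textit{Rutgers Law Rev.} 19:317--343.

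\rf Bott, R. (1953). Symmetric solutions to majority games. In: \textit{Contributions to the Theory of Games II}. Princeton University Press, pp.\ 319--323.

\rf Dubey, P., Neyman, A., Weber, R.J. (1981). Value theory without efficiency. \textit{Math. Oper. Res.} 6:122--128.

\rf Hu, X. (2002). Value of loss in $n$-person games. UCLA Computational and Applied Mathematics Reports 02-53.

\rf Hu, X. (2006). An asymmetric Shapley--Shubik power index. \textit{Int. J. Game Theory} 34:229--240.

\rf Hu, X. (2020). A theory of dichotomous valuation with applications to variable selection. \textit{Econometric Reviews}, DOI: 10.1080/07474938.2020.1735750. arXiv:1808.00131.

\rf Kurz, S., Napel, S. (2018). The roll call interpretation of the Shapley value. arXiv:1808.02696.

\rf Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18:P64--P79.

\rf Shapley, L.S. (1953). A value for $n$-person games. In: \textit{Contributions to the Theory of Games II}. Princeton University Press, pp.\ 307--317.

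\rf Straffin, P.D. (1977). Homogeneity, independence, and power indices. \textit{Public Choice} 30:107--118.

\rf Weber, R.J. (1988). Probabilistic values for games. In: \textit{The Shapley Value}, edited by A.E. Roth. Cambridge University Press, pp.\ 101--119.

\newpage
\begin{center}
{\Large Supplementary Appendix}
\end{center}

\subsection*{SA-1. Proof of Theorem \ref{thm:main}}

\noindent Fix $0\le t\le n-1$. The difference $u_t(\bS\cup\oi)-u_t(\bS\setminus\oi)$ is $1$ if $|\bS\setminus\oi|=t$ and $0$ otherwise, so
$$
\psi_i[u_t;\mu]=\Pr\big(|\bS\setminus\oi|=t\big).
$$
Since $\mu\in\F$, this number is the same for every $i$, and (\ref{eq:eff}) makes it $1/n$. Again since $\mu\in\F$, the $\binom{n-1}{t}$ sets $T\subseteq\N\setminus\oi$ of size $t$ are equally likely values of $\bS\setminus\oi$. Each therefore has probability
\begin{equation}\label{eq:w}\tag{A.1}
P_T+P_{T\cup\oi}=\frac{1}{n\binom{n-1}{t}}=\frac{t!\,(n-1-t)!}{n!}.
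\end{equation}
Thus (\ref{eq:D}) and (\ref{eq:Sh}) agree term by term, and $\psi[v;\mu]\equiv\Psi[v]$.

The numbers $Q_T$ satisfy (\ref{eq:w}) too, because $Q_T$ and $Q_{T\cup\oi}$ are the fractions $\frac{n-t}{n+1}$ and $\frac{t+1}{n+1}$ of its right side. Hence adding an element to $T$ multiplies $P_T-Q_T$ by $-1$. It follows that $P_T=Q_T+(-1)^{|T|}\eta$ for all $T$, where $\eta=P_\emptyset-Q_\emptyset$. \hfill$\blacksquare$

\subsection*{SA-2. Proof of Corollary \ref{cor:conv}}

\noindent Let $i\notin T$, and let $v$ be $1$ at the set $T\cup\oi$ and $0$ elsewhere. Then $\psi_i[v;\mu]=P_T+P_{T\cup\oi}$. By this and (\ref{eq:D}), two priors have the same D-value exactly when all these sums agree, that is, when the priors differ by $(-1)^{|T|}\eta$ for some $\eta$. The prior $Q$ satisfies (\ref{eq:w}), so its D-value is $\Psi$. The constant prior $2^{-n}$ has D-value $b$. Finally, the numbers $2^{-n}\pm\eta$ are both non-negative exactly when $|\eta|\le2^{-n}$. \hfill$\blacksquare$

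\subsection*{SA-3. Proof of Lemma \ref{lem:agg}}

\noindent Given $|\bS|=t<n$, the set $\bS$ is uniform among sets of size $t$, and adding a uniformly chosen outsider gives a uniform set of size $t+1$. The marginal losses of the $n-t$ outsiders therefore have conditional expected total $(n-t)d_t$. In the same way, given $|\bS|=t+1$, the marginal gains of the members have conditional expected total $(t+1)d_t$. Averaging over the size gives the two formulas on the left.

The two on the right follow from $\E v(\bS)=\sum_s\delta_sa_s$, together with $v(\N)-a_s=\sum_{t\ge s}d_t$ and $a_s-v(\emptyset)=\sum_{t<s}d_t$. For the last assertion, note that $u_t$ has $d_t=1$ and all other increments zero. \hfill$\blacksquare$

\subsection*{SA-4. Proof of Theorem \ref{thm:div}}

\noindent In (i)--(iii) we compare the coefficients in Lemma \ref{lem:agg}, for $0\le t\le n-1$.

\noindent (i) The condition is $(n-t)\delta_t=\delta_{t+1}+\dots+\delta_n$. It says that each $\delta_t$ is the mean of the later ones, which holds exactly when all are equal.

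\noindent (ii) The condition is $(t+1)\delta_{t+1}=\delta_0+\dots+\delta_t$. It says that each $\delta_{t+1}$ is the mean of the earlier ones, which again holds exactly when all are equal.

\noindent (iii) The condition is $(t+1)\delta_{t+1}=\delta_{t+1}+\dots+\delta_n$. For $t=0$ it says $\delta_1=1-\delta_0$. When that holds, both sides vanish for every $t\ge1$.

\noindent (iv) The game $v(T)=|T|$ gives $n=\E|\bS|$, so $\bS=\N$ with probability one. As $n\ge2$, the game $u_0$ then gives $0=1$. \hfill$\blacksquare$

\subsection*{SA-5. Proof of Theorem \ref{thm:zero}}

\noindent By definition,
$$
\kappa_i[v;\mu]=\sum_{T\subseteq\N\setminus\oi}\big(P_{T\cup\oi}-P_T\big)\,[v(T\cup\oi)-v(T)].
$$
The test games of SA-2 show that all $\kappa_i$ vanish identically exactly when $P_{T\cup\oi}=P_T$ throughout, that is, when $P$ is constant. For $\mu\in\F$, Lemma \ref{lem:agg} gives the coefficient of $d_t$ in $\sum_i\kappa_i$ as
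$$
(t+1)\delta_{t+1}-(n-t)\delta_t=n\binom{n-1}{t}\big(P_{T\cup\oi}-P_T\big),
\qquad |T|=t,\ i\notin T.
$$
So the sum vanishes identically under the same condition. \hfill$\blacksquare$

\subsection*{SA-6. Proof of Theorem \ref{thm:sign}}

\noindent Subtracting part (i) of Theorem \ref{thm:div} from part (ii) gives
$$
\sum_i\kappa_i[v;\mu]=v(\N)+v(\emptyset)-2\,\E v(\bS)
=\frac1{n+1}\sum_{t=0}^n\big[(a_n-a_{n-t})-(a_t-a_0)\big].
$$
The bracket is the sum of the last $t$ increments $d_s$ minus the sum of the first $t$. It is non-positive when the increments do not increase. If $v$ is super-additive, then $a_0=0$, and averaging $v(T)+v(\N\setminus T)\le v(\N)$ over $|T|=t$ shows that the bracket is non-negative. \hfill$\blacksquare$

\subsection*{SA-7. Proof of Theorem \ref{thm:beta}}

\noindent Under (v) we have $P_T=\int_0^1x^t(1-x)^{n-t}\,\mathrm{d}x=Q_T$, so $\mu=\mu[0;\SV]$. By Theorem \ref{thm:div}, this equality of priors is equivalent to each of (iii) and (iv). Adding (iii) and (iv) gives (ii), and (ii) gives (i) by Theorem \ref{thm:main}.

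Now assume (i). For $k=1,2$, let $v(T)$ be $1$ if $T\supseteq\{1,\dots,k+1\}$ and $0$ otherwise. Then $\psi_{k+1}[v;\mu]=\Pr(\{1,\dots,k\}\subseteq\bS)=\E X^k$. We have just shown that a uniform $X$ also has D-value $\Psi$, so $\E X^k=1/(k+1)$. That is,
$$
\frac{\theta}{\theta+\rho}=\frac12,
\qquad
\frac{\theta(\theta+1)}{(\theta+\rho)(\theta+\rho+1)}=\frac13 .
$$
The first equation gives $\theta=\rho$, and the second then gives $\theta=1$. \hfill$\blacksquare$

\subsection*{SA-8. Proof of Corollary \ref{cor:few}}

\noindent The $n$ probabilities $\Pr(|\bS\setminus\oi|=t)$ add up to one. If $n-1$ of them equal $1/n$, so does the last, and SA-1 applies unchanged.

For the second claim, $\F$ is a simplex of dimension $n$, and $\mu[0;\SV]$ lies in its relative interior. This prior satisfies (\ref{eq:eff}), by adding parts (i) and (ii) of Theorem \ref{thm:div}. Efficiency on $k\le n-2$ given games imposes $k$ affine equations on $\mu$, so their solutions in $\F$ form a set of dimension at least $n-k\ge2$. The priors $\mu[\eta;\SV]$ lie on a line. Some solution is therefore off that line, and by Corollary \ref{cor:conv} its D-value is not the Shapley value. \hfill$\blacksquare$

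\end{document}
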